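\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\e}{\mathrm e}
\newcommand{\SET}{\mathrm{SET}_{S,T}}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{P}

\begin{document}

\title[A Second Functional in Optimal Sequence Alignment]{A Short Proof of a Corrected Convergence Bound for a Second Functional in Optimal Sequence Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F10; Secondary 60K35, 92D20}
\keywords{Sequence alignment, convergence rate, path crossing, convex geometry}

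\begin{abstract}
Two independent i.i.d.\ sequences of $n$ letters from a finite alphabet are aligned optimally for a scoring function $S$, and the alignment is then scored with a second function $T$. Hauser, Matzinger and Popescu bounded the deviation of the second score by a multiple of $n^{3/4}(\ln n)^{1/4}$, assuming that a limiting convex set is positively curved at its unique rightmost point. We give a short proof in which a crossing of two paths replaces their symmetry assumption. Under the curvature condition, imposed on both sides of the point, the deviation is $O(n^{3/4}u^{1/4})$ with probability at least $1-2\e^{-u}$ for $\ln(\e(n+1))\le u\le cn$. The condition holds for almost all pairs of symmetric scoring functions. Our statement differs from that of their 2014 preprint in the failure probability and in the constant. A three-letter example shows that the original statement is false in both respects, and that the order $n^{3/4}u^{1/4}$ cannot be improved in general.
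\end{abstract}

\maketitle

\section{Introduction and Main Results}

Sequences in genetics and linguistics are commonly compared through the score of their best alignment with gaps \cite{NW}. To judge whether an observed alignment is significant, one has to know what optimal alignments of unrelated random sequences look like \cite{WV}. Their structure can be probed by evaluating them with a second scoring function, which might count gaps or aligned pairs of a given type. Hauser and Matzinger \cite{HM} showed that such a second score generically obeys a law of large numbers, and Hauser, Matzinger and Popescu \cite{HMP} bounded the rate of convergence.

This paper gives a simpler proof of the latter result, whose statement also needs a correction. The proof consists of Lemmas \ref{l:concave} and \ref{l:rate} and Section \ref{s:main}, and the only probabilistic result it quotes is McDiarmid's inequality. We first fix the notation, then state the results and compare them with earlier work.

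\subsection{Alignments with Gaps}
Let $\cA$ be a finite alphabet, $G$ a gap symbol, and $\cA^*=\cA\cup\{G\}$. We represent an \emph{alignment} of $x_1\dots x_m$ and $y_1\dots y_n$ by a lattice path from $(0,0)$ to $(m,n)$ with steps $(1,1)$, $(1,0)$ and $(0,1)$. A step ending at $(i,j)$ aligns the pair $(x_i,y_j)$, $(x_i,G)$ or $(G,y_j)$, respectively. Steps of the last two kinds are \emph{gap steps}. Each letter is used by exactly one step.

\subsection{Scoring Functions and Optimal Alignments}
A \emph{scoring function} is a map $R:\cA^*\times\cA^*\to\RR$ with $R(G,G)=0$. It is \emph{symmetric} if $R(\alpha,\beta)=R(\beta,\alpha)$ for all $\alpha,\beta$. The \emph{score} $R_\nu$ of a path $\nu$ is the sum of $R$ over the pairs that it aligns. A path is \emph{optimal} if no path with the same endpoints has a larger score. The \emph{change norm} and the \emph{Frobenius norm} are given by
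\begin{align*}
|R|&=\max_{\alpha,\beta,\gamma\in\cA^*}\max\bigl\{|R(\alpha,\beta)-R(\alpha,\gamma)|,\ |R(\beta,\alpha)-R(\gamma,\alpha)|\bigr\},\\
|R|_2^2&=\sum_{\alpha,\beta\in\cA^*}R(\alpha,\beta)^2 .
\end{align*}
For symmetric $R$ these are the norms of \cite{HMP}. Changing one letter changes the score of any path by at most $|R|$. The same is therefore true of the maximal score over any fixed family of paths.

\subsection{Random Sequences}
Let $(X_i)$ and $(Y_j)$ be independent sequences, each consisting of i.i.d.\ letters from $\cA$. Write $L_{n,R}$ for the optimal score of $X_1\dots X_n$ and $Y_1\dots Y_n$ relative to $R$, and $\nu^*_{n,R}$ for the set of optimal alignments. Concatenation of paths shows that $\E[L_{n,R}]$ is superadditive in $n$, as in \cite{CS}. Hence
\begin{equation}\label{e:lambda}
\lambda_R:=\lim_{n\to\infty}\frac{\E[L_{n,R}]}{n}=\sup_{n\ge1}\frac{\E[L_{n,R}]}{n}<\infty .
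\end{equation}
Like $R\mapsto L_{n,R}$, the map $R\mapsto\lambda_R$ is convex and positively homogeneous.

\subsection{The Problem Setting}
Given scoring functions $S$ and $T$, let $\SET\subset\RR^2$ be the compact convex set with support function
\[
\max_{(x,y)\in\SET}(ax+by)=\lambda_{aS+bT}.
\]
In \cite{HMP} it is introduced as the Hausdorff limit of the convex hulls of the points $(S_\nu/n,T_\nu/n)$. These hulls have support functions $L_{n,aS+bT}/n$, so the definitions agree. We will not need the convergence of the hulls.

Suppose that $\max_{(x,y)\in\SET}x$ has a unique maximiser $(x_0,y_0)$, so that $x_0=\lambda_S$. The quantity to be bounded is
\[
\Delta_n:=\max_{\pi\in\nu^*_{n,S}}\left|\frac{T_\pi}{n}-y_0\right| .
\]
The right-hand boundary of $\SET$ is described by the convex function
\begin{equation}\label{e:phi}
\varphi(z)=x_0-\sup\{x:(x,y_0+z)\in\SET\}\in[0,\infty].
\end{equation}
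We say that the boundary has \emph{curvature at least $k$} at $(x_0,y_0)$ if
\begin{equation}\label{e:curv}
\liminf_{z\to0}\frac{2\varphi(z)}{z^2}\ge k .
\end{equation}
When the limit exists, we call it the \emph{curvature} $\kappa$.

If the boundary has a unit speed parametrisation that is twice differentiable at $(x_0,y_0)$, then $\kappa$ is the usual curvature, as used in \cite{HMP}. Conversely, if $\kappa$ exists and is finite, convexity gives $\varphi'(z)=\kappa z+o(z)$ for both one-sided derivatives, so the unit tangent is differentiable at $(x_0,y_0)$. At a vertex where neither boundary arc has a vertical tangent, $\kappa=\infty$. If one arc does have a vertical tangent, \eqref{e:curv} is a condition on that arc. In \cite{HMP} every vertex is assigned infinite curvature by convention, but the proof there also uses a quadratic bound on both arcs. We make no claim about vertices at which \eqref{e:curv} fails.

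\subsection{Statement of the Main Results}

\begin{theorem}\label{t:1}
Let $S$ and $T$ be scoring functions, not necessarily symmetric. Suppose that $\max_{(x,y)\in\SET}x$ has a unique maximiser $(x_0,y_0)$, at which the boundary has curvature at least $k>0$ in the sense of \eqref{e:curv}. Then there is $c>0$, depending only on $S$, $T$, $k$ and the letter distributions, such that
\[
\prob\left[\Delta_n\le 3\sqrt{\frac{|S|}{k}}\left(\frac un\right)^{1/4}+|T|\left(\frac un\right)^{1/2}\right]\ge1-2\e^{-u}
\]
whenever $\ln(\e(n+1))\le u\le cn$.
\end{theorem}

Theorem 1.1 of \cite{HMP} asserts,\footnote{All references to statements in \cite{HMP} are to the arXiv version of September 2014, which we have not compared with the text of the journal version. Its hypothesis has $\mathrm{SET}^n_{S,T}$ where the proof uses $\SET$.} for symmetric $S,T$ and large $n$, that
\begin{equation}\label{e:HMP}
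\prob\left[\Delta_n\le\frac{5|T|+2\sqrt{30|S|}}{k}\left(\frac{\ln(n\e)}{n}\right)^{1/4}\right]\ge1-3n^{-\ln n}.
\end{equation}
We do not prove \eqref{e:HMP} as written, because it is false (Theorem \ref{t:3} below). Its proof has two slips. Lemma 2.3 of \cite{HMP} gives a deviation of order $\sqrt{\ln n/n}$ the probability that belongs to a deviation of order $\ln n/\sqrt n$; concentration yields only a fixed negative power of $n$. Also, the inequality $x_\epsilon\le x_0-\epsilon^2/3$ in Section 3.1 there follows from the curvature condition only for $k<3/2$.

Theorem \ref{t:1} contains what that argument does establish. For $k\le3/2$ and large $n$, the choice $u=78\ln(n\e)$ shows that the event in \eqref{e:HMP}, with its original constant, has probability at least $1-2n^{-78}$. For every $k$, the choice $u=m\ln(n\e)$ gives the rate $(\ln(n\e)/n)^{1/4}$ with failure probability at most $2n^{-m}$, for any fixed $m\ge2$. The choice $u=(\ln n)^2$ gives the probability in \eqref{e:HMP}, with rate $((\ln n)^2/n)^{1/4}$.

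The hypotheses of Theorem \ref{t:1} hold generically. The next result is Theorem 1.2 of \cite{HMP}, with $k$ in place of $4k/\pi$.

\begin{theorem}\label{t:2}
Let $S$ and $T$ be independent and uniformly distributed on the Frobenius unit sphere of the space of symmetric scoring functions. Then
\begin{enumerate}
\item almost surely, $\max_{(x,y)\in\SET}x$ has a unique maximiser, and the curvature $\kappa\in(0,\infty]$ exists at that point;
\item $\prob[\kappa<k]\le k$ for every $k>0$.
\end{enumerate}
\end{theorem}

On this sphere $|S|,|T|\le\sqrt2$, and $3\cdot2^{1/4}<4$. After decreasing $c$ to absorb the term in $|T|$, we obtain the following.

\begin{corollary}\label{c:1}
For almost every pair $(S,T)$ chosen as in Theorem \ref{t:2} there are $k,c>0$ such that
\[
\prob\left[\Delta_n\le\frac4{\sqrt k}\left(\frac un\right)^{1/4}\right]\ge1-2\e^{-u}\qquad\text{whenever }\ln(\e(n+1))\le u\le cn .
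\]
\end{corollary}

Our last result justifies the changes made to \eqref{e:HMP}. It plays no part in the proofs of the results above.

\begin{theorem}\label{t:3}
Let all letters take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $S(\alpha,\beta)=\alpha^2\beta^2$ and $T(\alpha,\beta)=\alpha\beta$, with all gap scores zero. Then
\begin{enumerate}
\item $\max_{(x,y)\in\SET}x$ has the unique maximiser $(\frac12,0)$, where the curvature exists and satisfies $0<\kappa<\infty$;
\item for all large $n$ and all $u\in[\ln n,n]$,
\[
\prob\left[\Delta_n>\frac1{26}\left(\frac un\right)^{1/4}\right]>3\e^{-u}.
\]
\end{enumerate}
\end{theorem}

Taking $u=(\ln n)^2$ shows that \eqref{e:HMP} fails, whatever constant is put in it. Next, replacing $S$ by $sS$ with $s>0$ leaves $\Delta_n$ unchanged and multiplies $\kappa$ by $s$. The constant in \eqref{e:HMP}, with $k=s\kappa$, tends to zero as $s\to\infty$. That constant is therefore wrong even if $n^{-\ln n}$ is weakened to $n^{-m}$ for a fixed $m\ge1$. The example is not generic, so it does not decide whether Corollary \ref{c:1} holds in the stronger form that \cite{HMP} derives from \eqref{e:HMP}.

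\subsection{Relation to Earlier Proofs}
The main difficulty in Theorem \ref{t:1} is the estimate $n\lambda_S-\E[L_{n,S}]=O(\sqrt{n\ln n})$. For longest common subsequences it is due to Alexander \cite{Alexander}. Rhee \cite{Rhee} simplified the proof, and Lember, Matzinger and Torres \cite{LMT} treated symmetric scoring schemes. The arguments in \cite{Rhee,LMT,HMP} cut a long path along antidiagonals, compare each piece with its mirror image, and take a union bound over the cuts. The comparison needs symmetry. Moreover, a diagonal step can jump over an antidiagonal, which forces correction terms or pieces of varying size.

We keep the union bound, but cut along vertical lines, over which no step can jump. What makes this possible is that the mean score is \emph{exactly concave} in the length of one sequence. Jensen's inequality then handles every cut, without symmetry or correction terms. The concavity comes from the well-known crossing, or Monge, inequality for alignment graphs \cite{AP,AALM}. We have not found that inequality used for this purpose before.

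The idea of perturbing $S$ to $S\pm aT$ is taken from \cite{HMP}, as is the use of rotation invariance and almost everywhere differentiability for Theorem \ref{t:2}. We apply both ideas to the function $a\mapsto\lambda_{S+aT}$. This avoids the convergence of random sets, the parametrisation of the boundary and the change of variables for its normal map.

\section{Preliminary Results and their Proofs}

We use McDiarmid's inequality in its exponential form; see \cite{McD}, or \cite[Theorem 6.2]{BLM} and its proof.

\begin{theorem}\label{t:McD}
Let $Z$ be a function of $2n$ independent random variables that changes by at most $\sigma$ when one of them is changed. Then $\E[\e^{\theta(Z-\E Z)}]\le\e^{\theta^2\sigma^2n/4}$ for all $\theta>0$.
\end{theorem}

For such a variable $Z$, and for any $M$ such variables $Z_1,\dots,Z_M$, it follows that
\begin{align}
\prob\bigl[Z-\E Z>\sigma\sqrt{nu}\,\bigr]&\le\e^{-u}\qquad(u>0),\label{e:tail}\\
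\E\Bigl[\max_{i\le M}(Z_i-\E Z_i)\Bigr]&\le\inf_{\theta>0}\Bigl(\frac{\ln M}{\theta}+\frac{\theta\sigma^2n}{4}\Bigr)=\sigma\sqrt{n\ln M},\label{e:max}
\end{align}
by the inequalities of Markov and Jensen, respectively.

\begin{lemma}\label{l:concave}
Fix $n\ge1$ and a scoring function $R$. For integers $j\ge0$, let $f(j)$ be the expected optimal score of a path from $(0,0)$ to $(n,j)$. Then $f$ is concave.
\end{lemma}

\begin{proof}
The law of the optimal score between two points depends only on their difference. For $j\ge1$, take optimal paths from $(0,0)$ to $(n,j+1)$ and from $(0,1)$ to $(n,j)$. In the rectangle $[0,n]\times[0,j+1]$ the first joins bottom to top and the second joins left to right, so they meet. They meet at a lattice point, because distinct steps can intersect only at their endpoints. Exchanging their tails there gives paths from $(0,0)$ to $(n,j)$ and from $(0,1)$ to $(n,j+1)$ with the same total score. Taking expectations yields $f(j+1)+f(j-1)\le2f(j)$.
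\end{proof}

\begin{lemma}\label{l:rate}
For every scoring function $R$ and every $n\ge1$,
\[
\lambda_R-\frac{\E[L_{n,R}]}{n}\le|R|\sqrt{\frac{\ln(\e(n+1))}{n}} .
\]
\end{lemma}

\begin{proof}
Let $r\ge1$. A \emph{cut} $\bj$ is a sequence of integers $0=j_0\le j_1\le\dots\le j_r=rn$. There are at most $\binom{rn+r}{r}\le(\e(n+1))^r$ cuts. Let $Z_\bj$ be the best score of a path from $(0,0)$ to $(rn,rn)$ through all the points $(sn,j_s)$. Then $L_{rn,R}=\max_\bj Z_\bj$. The increments of a cut have average $n$, so Lemma \ref{l:concave} gives
\begin{equation}\label{e:jensen}
\E[Z_\bj]=\sum_{s=1}^rf(j_s-j_{s-1})\le rf(n)=r\E[L_{n,R}].
\end{equation}
Each $Z_\bj$ is a function of $2rn$ letters, and \eqref{e:max} with $\sigma=|R|$ yields
\[
\E[L_{rn,R}]\le r\E[L_{n,R}]+|R|\sqrt{rn\cdot r\ln(\e(n+1))}.
\]
Divide by $rn$ and let $r\to\infty$.
\end{proof}

The last lemma is a standard fact of convex duality. It is needed only for Theorems \ref{t:2} and \ref{t:3}.

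\begin{lemma}\label{l:dual}
Suppose that $\lambda_{S+aT}=x_0+ay_0+\rho a^2/2+o(a^2)$ as $a\to0$, for some real $x_0,y_0$ and $\rho\ge0$. Then $(x_0,y_0)$ is the unique maximiser of $x$ on $\SET$, and the curvature there is $1/\rho\in(0,\infty]$.
\end{lemma}

\begin{proof}
Define $\varphi$ by \eqref{e:phi}. Its Legendre transform is $h(a)=\lambda_{S+aT}-x_0-ay_0$. Since $\varphi$ is convex and lower semicontinuous, $\varphi(z)=\sup_a(az-h(a))$. By convexity $h\ge h(0)=0$, so $\varphi(0)=0$.

If $\rho'>\rho$, the choice $a=z/\rho'$ gives $\varphi(z)\ge z^2/(2\rho')$ for small $z$. In particular $0$ is the only zero of $\varphi$, which proves uniqueness. If $0<\rho'<\rho$, choose $a_1>0$ with $h(a)\ge\rho'a^2/2$ on $[-a_1,a_1]$. For small $z$, the concave function $az-h(a)$ vanishes at $a=0$ and is negative at $\pm a_1$. Its supremum is thus attained in $[-a_1,a_1]$, and $\varphi(z)\le z^2/(2\rho')$. Now let $\rho'\to\rho$.
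\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{t:1}}\label{s:main}

\begin{proof}
Let $(x_b,y_0+z_b)$ maximise $x+by$ on $\SET$. As $b\to0$, every limit point of these points maximises $x$, so $z_b\to0$. By \eqref{e:curv} there is therefore $a_0>0$ such that, for $|b|\le a_0$,
\begin{equation}\label{e:quad}
\lambda_{S+bT}-\lambda_S-by_0=bz_b-\varphi(z_b)\le bz_b-\frac k3z_b^2\le\frac{3b^2}{4k}.
\end{equation}

Put $\epsilon=\sqrt{u/n}$, and let $0<a\le a_0$ and $b=\pm a$. Every $\pi\in\nu^*_{n,S}$ satisfies
\[
bT_\pi=(S+bT)_\pi-S_\pi\le L_{n,S+bT}-L_{n,S}=:D_b .
\]
By \eqref{e:lambda}, Lemma \ref{l:rate} and \eqref{e:quad},
\[
\frac{\E[D_b]}n\le\lambda_{S+bT}-\lambda_S+|S|\epsilon\le by_0+\frac{3a^2}{4k}+|S|\epsilon .
\]
Changing one letter changes $D_b$ by at most $2|S|+a|T|$. Applying \eqref{e:tail} to $D_a$ and $D_{-a}$, we find that with probability at least $1-2\e^{-u}$,
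\[
\Delta_n\le\frac{3a}{4k}+\frac{3|S|\epsilon}{a}+|T|\epsilon .
\]
If $|S|>0$, take $a=2\sqrt{k|S|\epsilon}$, which is at most $a_0$ when $u/n$ is at most a suitable $c>0$. The right-hand side becomes $3\sqrt{|S|\epsilon/k}+|T|\epsilon$, as required. If $|S|=0$, let $a\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

\begin{proof}
A convex function on $\RR$ has a second order Taylor expansion at almost every point \cite[Section 6.4]{EG}. Fix $T$ and apply this to $\lambda$ on each line parallel to $T$. By Fubini's theorem, the symmetric $S$ for which $a\mapsto\lambda_{S+aT}$ has no such expansion at $0$ form a Lebesgue null set. This set is a cone, so it also meets the sphere in a null set. Lemma \ref{l:dual} now gives part (1), with
\[
\frac1\kappa=\lim_{a\to0}\frac{\lambda_{S+aT}+\lambda_{S-aT}-2\lambda_S}{a^2}.
\]

Let $\mu=\E[\lambda_S]=\frac12\E[\lambda_S+\lambda_{-S}]$. We claim that $0\le\mu\le1$. Write $S_\nu/n=\langle S,M_\nu\rangle$, where the matrix $nM_\nu$ counts the pairs of each type aligned by $\nu$. If $\nu$ has $qn$ diagonal steps, then $|M_\nu|_2^2\le q^2+2(1-q)^2\le2$. The entries are nonnegative, so $|M_\nu-M_{\nu'}|_2\le2$ for any two alignments. Hence $L_{n,S}+L_{n,-S}=\max_\nu S_\nu-\min_\nu S_\nu$ lies in $[0,2n]$, which proves the claim.

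The law of $S\pm aT$ is rotation invariant, so by homogeneity
\[
\E[\lambda_{S\pm aT}]=\mu\E\bigl[|S\pm aT|_2\bigr]\le\mu\sqrt{1+a^2}.
\]
The second differences above are nonnegative, and Fatou's lemma gives $\E[1/\kappa]\le\mu\le1$. Part (2) follows from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t:3}}

Zeros contribute to neither score, so we delete them. This leaves words $\xi_1\dots\xi_N$ and $\eta_1\dots\eta_{N'}$. Here $(\xi_i)_{i\in\ZZ}$ and $(\eta_j)_{j\in\ZZ}$ are uniform random signs, $N$ and $N'$ are binomial with parameters $n$ and $\frac12$, and all these variables are independent. An alignment is $S$-optimal exactly when it pairs $\min(N,N')$ signs with signs. The idea is that a surplus of $d$ letters in one word allows the $T$-score to vary by order $\sqrt{nd}$.

\begin{proof}[Proof of part (2)]
Let $d=\lfloor\sqrt{nu}/4\rfloor$. For large $n$ we have $8\le\sqrt{nu}/5\le d\le n/4$. Since $N+n-N'$ is binomial and $\binom{2n}{n}\ge4^n/(2\sqrt n)$,
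\[
\prob[N-N'=d]=4^{-n}\binom{2n}{n+d}\ge\frac{(1-d/n)^d}{2\sqrt n}\ge\frac{\e^{-2d^2/n}}{2\sqrt n}\ge\frac12\e^{-5u/8}.
\]
The map $(N,N')\mapsto(n-N',n-N)$ preserves both the law and this event. So, given the event, $N'\ge(n-d)/2\ge n/4$ with probability at least $\frac12$. Condition on such values of $N$ and $N'$.

Let $\ell=\lfloor n/(4d)\rfloor\ge n/(8d)$. Split off $d$ consecutive blocks of length $\ell+1$ from $\xi$, and $d$ of length $\ell$ from $\eta$. In each block of $\xi$ align either the first or the last letter with a gap, and pair all other letters of the two words in order. All $2^d$ resulting alignments are $S$-optimal.

In block $s$, the $T$-scores of the two choices differ by a variable $U_s$ distributed as $\sum_{i\le\ell}(\xi_i\eta_i-\xi_{i+1}\eta_i)$, a sum of $2\ell$ independent signs. The $U_s$ are independent, and $|U_s|$ has mean $2\ell\binom{2\ell}{\ell}4^{-\ell}\ge\sqrt\ell$ and hence variance at most $\ell$. By Chebyshev's inequality, $\sum_s|U_s|\ge d\sqrt\ell/2$ with probability at least $1-4/d\ge\frac12$. Two of our alignments have $T$-scores differing by $\sum_s|U_s|$, so in that case, whatever the value of $y_0$,
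\[
\Delta_n\ge\frac{d\sqrt\ell}{4n}\ge\sqrt{\frac{d}{128n}}>\frac1{26}\left(\frac un\right)^{1/4}.
\]
The total probability is at least $\frac18\e^{-5u/8}$, which exceeds $3\e^{-u}$ for large $n$.
\end{proof}

For part (1) we use a Brownian scaling of the kind familiar from directed percolation near an axis \cite{GW,Martin}. We need three standard facts.
\begin{enumerate}
\item[(a)] At most $2^{\min(p,q)}\binom{p+q}{p}$ points of $\ZZ^p$ have $\ell^1$-norm at most $q$. (Choose the absolute values, then the signs.)
\item[(b)] If a nonempty set $V\subset\{\pm1\}^n$ has fewer than $2^p$ restrictions to each set of $p$ coordinates, then $\E[\max_{v\in V}\sum_i\xi_iv_i]\le C_0\sqrt{np}$, with $C_0$ absolute. This is Dudley's bound for Vapnik--Chervonenkis classes; see \cite{Dudley} and \cite[Chapters 3 and 4]{DL}.
\item[(c)] The partial sum process of a bounded, centred, stationary, finitely dependent sequence of random vectors converges weakly, under diffusive scaling, to a Brownian motion; see \cite[Section 20]{Billingsley}.
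\end{enumerate}

\begin{proof}[Proof of part (1)]
Let $W_{n,m}$ be the largest $T$-score of an alignment of $\xi_1\dots\xi_n$ and $\eta_1\dots\eta_n$ with exactly $2m$ gap steps, and put
\[
F_n(a)=\max_{0\le m\le n}(aW_{n,m}-m)\qquad(a>0).
\]
This is the optimal score when a pair $(\alpha,\beta)$ scores $a\alpha\beta$ and a gap scores $-\frac12$. Let $\psi(a)=\lim_n\E[F_n(a)]/n$, defined by the latter description for all real $a$. The function $\psi$ is convex, and it is even since $-\eta$ has the law of $\eta$.

The optimal $(S+aT)$-score of these two words is $n+F_n(a)$. Appending a letter to either word changes the optimal score by at most $1+|a|$, and $N,N'$ have standard deviation $O(\sqrt n)$. Hence $\lambda_{S+aT}=\frac12(1+\psi(a))$. We will show that $\psi(a)/a^2$ has a finite limit as $a\downarrow0$.

\emph{Step 1: $\E[W_{n,m}]\le C\sqrt{nm}$ with $C$ absolute.} This is clear for $m=0$, so let $m\ge1$. For a path with $2m$ gap steps, let $(i,i+w_i)$ be its first point with abscissa $i$. Then $w_0=0$ and $\sum_i|w_i-w_{i-1}|\le2m$, and the $T$-score is within $m$ of $\sum_{i=1}^n\xi_i\eta_{i+w_i}$. Fix $\eta$. By (a), the vectors $(\eta_{i+w_i})_{i=1}^n$ have at most $(14\e)^{2m}<2^{12m}$ restrictions to any $12m$ coordinates. Now (b) gives $\E[W_{n,m}]\le C_0\sqrt{12nm}+m$, which suffices.

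\emph{Step 2: few gaps suffice.} Write $t=a^2n$. Fix a positive integer $K$ with $C/\sqrt K+4/K\le\frac12$, and let $\tilde F_n(a)$ be the maximum defining $F_n(a)$, restricted to $m\le Kt$. Use $\max(z,0)\le\e^z$ and Theorem \ref{t:McD} with $\sigma=4a$ and $\theta=1$ to get
\begin{align*}
0\le\E[F_n(a)-\tilde F_n(a)]&\le\sum_{Kt<m\le n}\E\bigl[\e^{a(W_{n,m}-W_{n,0})-m}\bigr]\\
&\le\sum_{m>Kt}\e^{C\sqrt{tm}+4t-m}\le\sum_{m\ge1}\e^{-m/2}<2 .
\end{align*}

\emph{Step 3: a rate depending only on $t$.} Let $t$ be a positive integer and $a=\sqrt{t/n}$. A path counted in $\tilde F_{rn}(a)$ has at most $2Krt$ gap steps. It therefore passes through a cut $\bj$, as in Lemma \ref{l:rate}, with $\sum_s|j_s-j_{s-1}-n|\le2Krt$. By (a) there are at most $(2\e(2Kt+1))^r$ such cuts. From \eqref{e:jensen} and \eqref{e:max} with $\sigma=2a$,
\[
\E[\tilde F_{rn}(a)]\le r\E[F_n(a)]+2r\sqrt{t\ln(2\e(2Kt+1))}.
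\]
Divide by $rt$ and let $r\to\infty$. Together with Step 2 and \eqref{e:lambda}, this gives
\begin{equation}\label{e:uniform}
0\le\frac{\psi(a)}{a^2}-\frac{\E[\tilde F_n(a)]}{t}\le\delta_t:=\frac{2+2\sqrt{t\ln(2\e(2Kt+1))}}{t}.
\end{equation}

\emph{Step 4: for fixed $t$, $\E[\tilde F_n(\sqrt{t/n})]$ converges as $n\to\infty$.} For integers $|w|\le Kt$ and $s\in[0,1]$, let $B_n^w(s)=n^{-1/2}\sum_{1\le i\le sn}\xi_i\eta_{i+w}$. By (c), the vector process $B_n=(B_n^w)_w$ converges weakly to a Brownian motion. Define
\[
\Psi(B)=\sup\Bigl\{\sqrt t\sum_{q=0}^{2m}\bigl(B^{w_q}(s_{q+1})-B^{w_q}(s_q)\bigr)-m\Bigr\}.
\]
The supremum is over $m\le Kt$, walks $0=w_0,w_1,\dots,w_{2m}=0$ with steps $\pm1$, and times $0=s_0\le\dots\le s_{2m+1}=1$.

A path with $2m$ gap steps determines such data: the diagonals that it follows and the rescaled abscissae of its gap steps. Conversely, such data determine a path, by placing the $q$th gap step after $\lfloor s_q(n-m)\rfloor$ diagonal steps. In either direction the two sums of signs differ in a number of terms bounded in terms of $t$. Thus $\tilde F_n(\sqrt{t/n})=\Psi(B_n)+O(n^{-1/2})$, uniformly in the letters. The functional $\Psi$ is Lipschitz in the uniform norm, and $\E[\sup_s|B_n^w(s)|^2]\le4$ by Doob's inequality. So $\Psi(B_n)$ converges in law and is uniformly integrable, which proves the claim.

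\emph{Conclusion.} The function $\psi$ is nondecreasing on $[0,\infty)$, and the ratio of consecutive terms of $(\sqrt{t/n})_{n\ge1}$ tends to $1$. The upper and lower limits of $\psi(a)/a^2$ as $a\downarrow0$ can therefore be computed along this sequence. By \eqref{e:uniform} and Step 4 they are finite and differ by at most $\delta_t$. Letting $t\to\infty$ shows that they have a common value $\rho$, so
\[
\lambda_{S+aT}=\tfrac12+\tfrac12\rho a^2+o(a^2).
\]
By Lemma \ref{l:dual}, the unique maximiser is $(\frac12,0)$ and $\kappa=1/\rho>0$. If $\kappa$ were infinite, Theorem \ref{t:1} would apply with every $k$, contradicting part (2) for $u=2\ln(n\e)$.
\end{proof}

\end{document}
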